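# One Particle Suffices for Linear Quadratic RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual ensemble Kalman filter (EnKF) learns a linear quadratic control law from the covariance of $N$ interacting simulations. This paper asks whether a single simulation, interacting with its own past, can do the same. For the average cost problem it can, although the dynamics are not confining and the mean-field process need not be ergodic. The Riccati solution is recovered almost surely, with mean square error $O(1/t)$ after simulation time $t$, for arbitrary process noise and without a stabilizing initial gain. For LQG with input noise and for risk-seeking control, the gain obeys a finite-time bound in which the model enters through one additive constant. Under a nondegeneracy condition, its scaled error is asymptotically dominated by a $4\chi^2$ law that depends only on the dimensions, and this law is sharp.

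## 1 Introduction

Consider the controlled system
$$dX_t=(AX_t+BU_t)\,dt+\sigma\,dW_t,\qquad X_t\in\mathbb R^d,\quad U_t\in\mathbb R^m, \tag{1}$$
whose drift is accessible through a simulator. The dual EnKF of Joshi, Chang, Taghvaei, Mehta and Meyn [1], which extends [2], runs $N$ copies of (1) backward in time. The copies are coupled through their empirical covariance, and this covariance approximates the inverse of the Riccati solution. The mean square error stated in [1] is $O(1/N)$, so higher accuracy calls for a larger ensemble.

In the average cost problem, the ensemble is used only to estimate a stationary covariance. It is therefore natural to ask whether a time average along one particle can take its place. Ergodicity does not settle the matter. With the covariance frozen at a wrong value, the particle can be exponentially unstable. With the covariance frozen at the correct value, it can still fail to be ergodic (Section 4.1).

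**Algorithm studied in this paper.** Let $t\ge t_0>0$ be the simulation clock, which runs opposite to the time in (1). Simulate
$$dY_t=\underbrace{-AY_t\,dt+B\,d\eta_t+\sigma\,dW_t}_{\text{reversed copy of the model}}\;\underbrace{-\,\tfrac12\,(S_tQ+\Upsilon\Pi_t)\,Y_t\,dt}_{\text{interaction with the past}},\tag{2a}$$
$$\frac{d}{dt}(tS_t)=Y_tY_t^\top,\qquad \frac{d}{dt}\big(\sqrt t\,\Pi_t\big)=I-\Pi_tY_tY_t^\top. \tag{2b}$$
Here $\eta$ is an independent Brownian exploration signal, and $Q,\Upsilon$ are given in Table 1. Equation (2a) is the particle equation of [1] with three substitutions:

- the ensemble mean is set to zero;
- the ensemble covariance is replaced by the running average $S_t$;
- the inverse covariance is replaced by the running estimate $\Pi_t$, which is dropped when $\Upsilon=0$.

**Contributions.** **(i)** Global convergence of (2), with mean square error $O(1/t)$, is proved for LQG and LEQG under the assumptions of [1]. **(ii)** When $\Upsilon=0$, a finite-time bound on the gain is obtained that involves no mixing time or spectral gap. **(iii)** In the same case, a sharp model-independent bound on the limit law is obtained. **(iv)** For LQG with noise outside the range of $B$, every finite ensemble is shown to break down with positive probability, whereas (2) converges.

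## 2 Problem formulation

**Notation.** $\|\cdot\|$ is the Frobenius norm, $\mathbb S^d$ is the space of symmetric matrices, and $k:=d(d+1)/2$. Set $\Sigma:=\sigma\sigma^\top$ and $D_0:=BR^{-1}B^\top$. The letter $c$ denotes positive constants that do not depend on $t$.

The running cost is $\frac12(|Cx|^2+a^\top Ra)$. The objective $J$ is its long-run average, either in expectation (LQG) or in exponential form with risk parameter $\theta\ne0$ (LEQG), as in [1].

**Assumption 1.** $(A,B)$ is controllable, $C^\top C\succ0$ and $R\succ0$. For LEQG, $D_0-\theta\Sigma\succ0$.

**Assumption 2.** The initial value of $Z:=(Y,S,\Pi)$ is independent of the noise and has a bounded, compactly supported density $\rho$, with $S_{t_0}\succ0$ almost surely.

### 2.1 Riccati equation and error measures

**Table 1: Parameters of (2).**

| Problem | $\operatorname{Cov}(\eta)$ | $Q$ | $D$ | $\Upsilon$ |
|---|---|---|---|---|
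| LQG | $R^{-1}$ | $C^\top C$ | $D_0$ | $\Sigma$ |
| LQG with input noise | $R^{-1}-\Xi$ | $C^\top C$ | $D_0$ | $0$ |
| LEQG, $\theta>0$ | $(\theta R)^{-1}$ | $\theta C^\top C$ | $D_0/\theta-\Sigma$ | $2\Sigma$ |
| LEQG, $\theta<0$ | $(-\theta R)^{-1}$ | $-\theta C^\top C$ | $\Sigma-D_0/\theta$ | $0$ |

"Input noise" means $\Sigma=B\Xi B^\top$ for a known $0\preceq\Xi\preceq R^{-1}$. The upper bound can be arranged by scaling the cost, which leaves the optimal gain unchanged. This row includes the noise-free simulator of [2]. For LEQG, [1] prints $\sqrt{|\theta|}$ in $\operatorname{Cov}(\eta)$; the value used here is the one consistent with its Riccati equation.

In every row, $\xi:=B\eta+\sigma W$ is a Brownian motion with covariance $\Gamma:=D+\Upsilon$. The dual algebraic Riccati equation (ARE)
$$A\bar S+\bar SA^\top+\bar SQ\bar S=D \tag{3}$$
has a unique solution $\bar S\succ0$. Write $\bar P:=\bar S^{-1}$ and $K(S):=-\tilde R^{-1}B^\top S^{-1}$, where $\tilde R=R$ for LQG and $\tilde R=|\theta|R$ for LEQG. The gain to be learned is $\bar K:=K(\bar S)$.

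Two error measures are used:
$$e(S):=\operatorname{Tr}\big(\bar P(S-\bar S)Q(S-\bar S)\big),\qquad g(S):=\operatorname{Tr}\big(D(S^{-1}-\bar P)S(S^{-1}-\bar P)\big).$$
The first is equivalent to $\|S-\bar S\|^2$. The second controls the gain: when $\Upsilon=0$,
$$\operatorname{Tr}\big(\tilde R\,(K(S)-\bar K)\,S\,(K(S)-\bar K)^\top\big)\le g(S), \tag{4}$$
with equality for LQG.

A model is called *nondegenerate* if $\bar A:=A+\frac12\bar SQ$ has no eigenvalue on the imaginary axis. By (3), $\bar A\bar S+\bar S\bar A^\top=D$. Hence every model with $D\succ0$, and in particular every LEQG model, is nondegenerate.

## 3 Self-interacting particle algorithm

Assumptions 1 and 2 are in force throughout.

### 3.1 Approximating the solution of the ARE

Define $\hat S_t:=(t-t_0)^{-1}\int_{t_0}^tS_s\,ds$.

**Theorem 1.** *The system (2) has a unique global solution, $S_t\succ0$ for all $t$, and $S_t\to\bar S$ almost surely. Moreover,*
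$$\mathsf E\|\hat S_t-\bar S\|^2\le \frac ct,\qquad t\ge2t_0. \tag{5}$$
*For a nondegenerate model, (5) also holds with $S_t$ in place of $\hat S_t$.*

*Proof.* See Appendix B.1. ∎

Consequently $K(\hat S_t)\to\bar K$ almost surely, with error of order $t^{-1/2}$ in probability. No projection, restart or model-dependent step size is used.

### 3.2 Approximating the optimal control

The constant in (5) depends on the model. When $\Upsilon=0$, this dependence can be largely removed from the error in the gain. Let $r:=\operatorname{rank}D$ and
$$\mathcal H_t(y,S):=\tfrac12y^\top\bar Py+\tfrac t4\,e(S),\qquad \mathcal Z_t:=\int_{\mathbb R^d\times\mathbb S^d}\exp(-\tfrac12\mathcal H_t)\,dy\,dS .$$

**Theorem 2.** *Suppose $\Upsilon=0$. For each $t\ge t_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$t\,g(S_t)+\frac t2\,e(S_t)\le d(d+1)\log\frac t{t_0}+2r\log\frac{\det(tS_t)}{\det(t_0S_{t_0})}+8\log\frac1\delta+\Lambda, \tag{6}$$
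*where $\Lambda:=4\log\big(\mathcal Z_{t_0}\rho(Z_{t_0})\big)+2Y_{t_0}^\top\bar PY_{t_0}+t_0\big(e(S_{t_0})+g(S_{t_0})\big)$.*

*Proof.* See Appendix B.2. ∎

Apart from $\Lambda$, the right-hand side of (6) is computed from the run itself. The term $\Lambda$ is fixed at initialization and does not grow with $t$ or $1/\delta$. Its first part is logarithmic in the model parameters. Its other parts are proportional to $|Y_{t_0}|^2$ or to $t_0$, and the user chooses both. No burn-in period is needed, however stiff or weakly controllable the system is.

In the limit, the logarithms and $\Lambda$ disappear. Set $n:=rd-r(r-1)/2$. For LQG, $n$ is at most $md$, the number of entries of the gain.

**Theorem 3.** *Suppose $\Upsilon=0$ and the model is nondegenerate. Then $\sqrt t\,(S_t-\bar S)$ converges in law to a centered Gaussian matrix, and*
$$t\,g(S_t)\ \Rightarrow\ \sum_{i=1}^n\kappa_i\,G_i^2,\qquad 0\le\kappa_i\le4, \tag{7}$$
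*where the $G_i$ are independent standard normal variables. For every $1\le r\le d$, there are models for which all the $\kappa_i$ are arbitrarily close to $4$. For LQG with input noise, and every $x>0$,*
$$\limsup_{t\to\infty}\ \mathsf P\Big(t\,\big[J(K(S_t))-J(\bar K)\big]>x\Big)\le\mathsf P(2\chi^2_n>x). \tag{8}$$

*Proof.* See Appendix B.3. ∎

Together, (4) and (7) give an asymptotic confidence ellipsoid for $\bar K$. Its center is $K(S_t)$, its shape is determined by $\tilde R$ and $S_t$, and its squared radius is a quantile of $4\chi_n^2/t$. No unknown constant has to be estimated.

### 3.3 Comparison of sample complexity with related works

**Table 2: Effort for error $\varepsilon$ in the gain.**

| Algorithm | Particles | Total simulated time | Stabilizing initial gain |
|---|---|---|---|
| Dual EnKF, as stated in [1] | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2}\log(1/\varepsilon))$ | not needed |
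| Policy iteration [4] | 1 | $\tilde O(\varepsilon^{-2})$ | needed |
| Algorithm (2) | 1 | $O(\varepsilon^{-2})$ | not needed |

The bounds in [1] rest on the theory of Riccati diffusions [3]. Their constants depend on the model, and the estimates in [3] for the inverse covariance require a noise covariance of full rank. The order $1/t$ for the excess cost is also known for certainty equivalence [5], again with model-dependent constants. I am not aware of an earlier analogue of (6)–(8).

The ensemble keeps two advantages: it runs in parallel, and it solves the finite-horizon problem. The present results are in continuous time and do not account for discretization error. They also assume that $B$ is available when the gain is formed; otherwise the online step of [1] is needed, and it adds its own error. Sharpness in Theorem 3 refers to algorithm (2), not to all algorithms.

### 3.4 Conceptual comparison with self-interacting diffusions and thermostats

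Replacing the law in a McKean–Vlasov equation by an occupation measure was proposed in [6], following the theory of self-interacting diffusions [10]. Convergence was proved under a monotonicity or confluence condition in [7, 8], and for convex mean-field Langevin dynamics in [9]. These works rely on ergodicity of the dynamics with the measure frozen. That property fails here. For example, if $\Upsilon=0$ and $A$ has a stable mode, the frozen dynamics are unstable for all small $S$.

The proofs use a different mechanism. Equation (2) acts as a matrix-valued Nosé–Hoover thermostat [11] whose thermal mass is $t$: the cubic terms cancel in the derivative of $\mathcal H_t$. A cancellation of this kind underlies the invariant measures in [12, 13]. Here it is combined with an integral fluctuation inequality of the type in [14], and this replaces all mixing estimates.

Theorem 2 also pairs a forward and a backward martingale, in the spirit of [15], and uses a Gaussian mixture as in [16]. The recursion for $\Pi$ is modeled on dual averaging [17], and $\hat S$ is an average of Polyak–Juditsky type [18].

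## 4 Examples and comparisons

### 4.1 A mean-field process that is not ergodic

Take $d=2$, $B=(1,0)^\top$, $R=1$, $\sigma=0$, and
$$Q=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A=\tfrac12(D-Q).$$
The pair $(A,B)$ is controllable, $\bar S=I$, and $\bar A=D/2$. If $S_t$ is frozen at $\bar S$, the second coordinate of $Y$ never moves. A time average along the stationary mean-field process therefore does not recover $\bar S$. Theorems 1 and 2 nevertheless apply, because the fluctuations of $S_t$ keep that coordinate moving.

### 4.2 Noise that no finite ensemble tolerates

**Proposition 4.** *Consider the LQG dual EnKF of [1], and suppose the range of $\sigma$ is not contained in the range of $B$. For every $N\ge d+1$ and $T>0$, the ensemble covariance becomes singular within time $T$ with positive probability.*

*Proof.* See Appendix B.4. ∎

At that time the interaction and the gain in [1] are undefined, so the error bounds there need a further hypothesis. The numerical examples of [1] have noise in the range of $B$ and are not affected. Theorem 1 holds for every $\sigma$.

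## Appendix A. Theory

Write $E_t:=S_t-\bar S$, $\Delta_t:=\Pi_t-\bar P$ and $e_t:=e(S_t)$. Let $\langle M,M'\rangle_\Upsilon:=\operatorname{Tr}(M^\top\Upsilon M')$, with seminorm $\|\cdot\|_\Upsilon$. Time integrals without limits run from $t_0$ to $t$.

### A.1 Integrated equation and global existence

The coefficients of (2) are smooth, so a unique solution exists up to an explosion time. Since $tS_t\succeq t_0S_{t_0}$, the matrix $S_t$ stays positive definite. Also,
$$\frac d{dt}\|\sqrt t\,\Pi\|^2=2\sqrt t\,(\operatorname{Tr}\Pi-|\Pi Y|^2)\le2\sqrt d\,\|\sqrt t\,\Pi\|,$$
and therefore
$$\|\Pi_t\|\le c\sqrt t. \tag{9}$$

From $YY^\top=S+t\dot S$ it follows that
$$SQYY^\top+YY^\top QS=\frac d{dt}(tSQS)+SQS.$$
Apply Itô's formula to $YY^\top$, and use this identity together with (2b). The result is
$$Y_tY_t^\top+t\big(AS_t+S_tA^\top+\tfrac12S_tQS_t-D\big)+\tfrac12\!\int\! S_sQS_s\,ds-\tfrac{\sqrt t}2\big(\Upsilon\Pi_t+\Pi_t^\top\Upsilon\big)=M_t+M^0. \tag{10}$$
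Here $M_t:=\int(Y\,d\xi^\top+d\xi\,Y^\top)$, and $M^0$ is a bounded function of $Z_{t_0}$.

Take the trace in (10), and use (9) and $Q\succ0$. For $t\le T$ this gives $|Y_t|^2+c\|S_t\|^2\le c_T+\operatorname{Tr}M_t$. Stopping when $|Y|^2+\|S\|^2$ reaches a large level and taking expectations shows that there is no explosion. Fatou's lemma then gives $\sup_{t\le T}\mathsf E(|Y_t|^2+\|S_t\|^2)<\infty$.

### A.2 Time reversal

**Lemma 5.** *Let $dZ=b(t,Z)\,dt+\Phi\,dw$ be a non-explosive equation in a Euclidean space. Suppose $b$ is smooth, $\Phi$ is constant, $w$ is a standard Brownian motion, and $Z_{t_0}$ is independent of $w$ with density $\rho$. Let $\ell$ be a smooth vector-valued function, and let $p\ge0$ satisfy $\int p\,dz\le1$. Then $\mathsf E[\mathcal E]\le1$, where*
$$\mathcal E:=\frac{p(Z_t)}{\rho(Z_{t_0})}\exp\Big(\int\big[\operatorname{div}b+\operatorname{Tr}(\nabla\ell\,\Phi)-\tfrac12|\ell|^2\big]ds+\int\ell^\top dw\Big).$$

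*Proof.* For a partition $(s_i)$ of $[t_0,t]$, set $\ell_i:=\ell(Z_{s_{i+1}})$ and
$$L:=\prod_i\exp\Big(\ell_i^\top(w_{s_{i+1}}-w_{s_i})-\tfrac12|\ell_i|^2(s_{i+1}-s_i)\Big).$$
As the mesh tends to zero, $\log L$ converges in probability to $\int\ell^\top dw+\int[\operatorname{Tr}(\nabla\ell\,\Phi)-\frac12|\ell|^2]\,ds$. By Fatou's lemma, it suffices to prove
$$\mathsf E\Big[\frac{p(Z_t)}{\rho(Z_{t_0})}\exp\Big(\int\operatorname{div}b\,ds\Big)L\Big]\le1 .$$

Fix the path $w$. The equation is then an ordinary differential equation for $Z-\Phi w$. On the open set where it is defined, the map $Z_{t_0}\mapsto Z_t$ is injective and $C^1$, with Jacobian $\exp\int\operatorname{div}b\,ds$. After a change of variables, the expectation is at most $\int p(z)\,\mathsf E[L^z]\,dz$. Here $L^z$ is computed along the solution run backward from $Z_t=z$, with $\ell_i:=0$ if that solution does not reach time $s_{i+1}$.

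Along the backward solution, $\ell_i$ depends only on $z$ and on the increments of $w$ after $s_{i+1}$. Integrating out the increments from the earliest to the latest gives $\mathsf E[L^z]=1$. ∎

### A.3 The exponent for system (2)

Write $\xi=\Phi w$ with $\Phi\Phi^\top=\Gamma$. The law of $Z$ does not depend on this factorization. Equation (3) gives
$$y^\top\bar P\bar Ay=\tfrac12y^\top\bar PD\bar Py,\qquad \operatorname{Tr}\bar A=\tfrac12\operatorname{Tr}(D\bar P).$$
The drift of $Y$ is $-(\bar A+\frac12\Upsilon\bar P)Y-\frac12(EQ+\Upsilon\Delta)Y$, and $t\dot E=YY^\top-\bar S-E$. Therefore
$$d\big(\tfrac12Y^\top\bar PY\big)=\tfrac12\Big[\operatorname{Tr}(\Gamma\bar P)-Y^\top\bar P\Gamma\bar PY-Y^\top\bar P(EQ+\Upsilon\Delta)Y\Big]dt+Y^\top\bar P\,d\xi,$$
$$\frac d{dt}\big(\tfrac t4e_t\big)=-\tfrac14e_t+\tfrac12Y^\top\bar PEQY-\tfrac12\operatorname{Tr}(EQ),$$
$$\operatorname{div}b=-\tfrac12\operatorname{Tr}(\Gamma\bar P+EQ+\Upsilon\Delta)-\frac kt-\beta_t .$$
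The last term, $\beta_t:=d\,|Y_t|^2/\sqrt t+d^2/(2t)$, comes from the $\Pi$ equation and is absent when $\Pi$ is dropped. The terms $Y^\top\bar PEQY$ cancel in $d\mathcal H_t$. The terms $\operatorname{Tr}(EQ)$ cancel in $\operatorname{div}b\,dt-d\mathcal H_t$.

Choose $\ell=(\Phi^\top\bar P+\Theta)y$, where the matrix $\Theta$ may depend on the coordinates other than $y$. Define $a(M):=\operatorname{Tr}M-Y^\top\bar PMY$, and abbreviate $\mathcal H_t(Y_t,S_t)$ to $\mathcal H_t$. Substitution in Lemma 5 gives
$$\begin{aligned}\log\mathcal E={}&\log\frac{p(Z_t)}{\rho(Z_{t_0})}+\mathcal H_t-\mathcal H_{t_0}-k\log\frac t{t_0}+\int(\Theta Y)^\top dw\\&+\int\Big[\tfrac14e_s+a(\Phi\Theta)-\tfrac12a(\Upsilon\Delta)-\tfrac12|\Theta Y|^2-\beta_s\Big]ds.\end{aligned} \tag{11}$$

Two further facts are used below. First, $\mathcal Z_t=\mathcal Z_{t_0}(t_0/t)^{k/2}$. Second, $\mathsf P(\log\mathcal E>x)\le\exp(-x)$, so $\log^+\mathcal E$ has mean at most $1$ and second moment at most $2$.

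## Appendix B. Error analysis

### B.1 Obtaining the bound in (5)

Define
$$V_t:=Y_t^\top\bar PY_t+t\,e_t+\int e_s\,ds+\sqrt t\,\|\Delta_t\|_\Upsilon^2 .$$

**Lemma 6.** $\mathsf E[V_t^2]\le c\,t$.

*Proof.* Take $\Phi=[D^{1/2},\ \Upsilon^{1/2}]$, and let $\Theta$ have upper block $0$ and lower block $\Upsilon^{1/2}\Delta$. Then $\Phi\Theta=\Upsilon\Delta$, and
$$a(\Phi\Theta)-\tfrac12a(\Upsilon\Delta)-\tfrac12|\Theta Y|^2=\tfrac12\langle\Delta,\,I-\Pi YY^\top\rangle_\Upsilon .$$
By (2b), the right-hand side equals
$$\frac14\frac d{ds}\big(\sqrt s\,\|\Delta\|_\Upsilon^2\big)+\frac{\|\Pi\|_\Upsilon^2-\|\bar P\|_\Upsilon^2}{8\sqrt s}.$$
Its integral is therefore at least $\frac14\sqrt t\,\|\Delta_t\|^2_\Upsilon-c\sqrt t$.

Next, integration by parts gives
$$\int\frac{|Y_s|^2}{\sqrt s}\,ds\le\sqrt t\operatorname{Tr}S_t+\frac12\int\frac{\operatorname{Tr}S_s}{\sqrt s}\,ds .$$
Since $\operatorname{Tr}S\le c(1+\sqrt{e(S)})$, Young's inequality yields
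$$\int\beta_s\,ds\le\tfrac t{16}e_t+\tfrac18\int e_s\,ds+c\sqrt t .$$

Let $p$ be the probability density proportional to $\exp(-\frac12\mathcal H_t-\|\Pi\|)$. By (9), $\log p(Z_t)\ge-\frac12\mathcal H_t-c\sqrt t$. Inserting these three bounds in (11) and using Assumption 2,
$$\tfrac1{16}V_t\le\log^+\mathcal E+c\sqrt t-\mu_t,\qquad \mu_t:=\int(\Theta Y)^\top dw. \tag{12}$$
By Appendix A.1, $\mu$ is a square integrable martingale. Taking expectations gives $\mathsf E V_t\le c\sqrt t$. In particular, $\mathsf E\operatorname{Tr}S_t$ and $\mathsf E\|\Pi_t\|_\Upsilon^2$ are bounded uniformly in $t$.

It remains to bound $\mathsf E\mu_t^2$. By (2b),
$$\operatorname{Tr}(\Upsilon\Pi)-|\Upsilon^{1/2}\Pi Y|^2=\Big\langle\Pi,\frac d{ds}(\sqrt s\,\Pi)\Big\rangle_\Upsilon\ge\frac12\frac d{ds}\big(\sqrt s\,\|\Pi\|_\Upsilon^2\big).$$
Hence $\mathsf E\int|\Upsilon^{1/2}\Pi Y|^2ds\le c+\int\mathsf E\operatorname{Tr}(\Upsilon\Pi_s)\,ds\le ct$. Also $\mathsf E\int|Y|^2ds\le t\,\mathsf E\operatorname{Tr}S_t\le ct$. Thus $\mathsf E\mu_t^2\le ct$, and the lemma follows from (12). ∎

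**Almost sure convergence.** Lemma 6 gives $\mathsf E\|E_t\|^2\le c/\sqrt t$. This bound is summable along $t_j=j^3$, so $S_{t_j}\to\bar S$ almost surely. Since $tS_t$ is nondecreasing,
$$\frac{t_j}{t_{j+1}}S_{t_j}\preceq S_t\preceq\frac{t_{j+1}}{t_j}S_{t_{j+1}},\qquad t_j\le t\le t_{j+1}.$$
Hence $S_t\to\bar S$ almost surely.

**A linear equation for the error.** Let $u_t:=\int E_s\,ds$. Substituting $S=\bar S+E$ in (10) and using (3),
$$t\,\mathcal LE_t+\mathcal Qu_t=M_t+\mathcal R_t=:f_t, \tag{13}$$
where
$$\mathcal Lx:=\bar Ax+x\bar A^\top,\qquad \mathcal Qx:=\tfrac12(\bar SQx+xQ\bar S),$$
$$\mathcal R_t=-Y_tY_t^\top-\tfrac t2E_tQE_t-\tfrac12\!\int\! E_sQE_s\,ds+\tfrac{\sqrt t}2(\Upsilon\Pi_t+\Pi_t^\top\Upsilon)+O(1).$$
Thus $\|\mathcal R_t\|\le c(V_t+\sqrt t)$. In addition, $\mathsf E\|M_t\|^2\le c\,\mathsf E\int|Y|^2ds\le ct$. Therefore $\mathsf E\|f_t\|^2\le ct$.

Transform (13) to state coordinates in which $\bar S=I$, and give $\mathbb S^d$ the trace inner product $(\cdot,\cdot)$. Then $\mathcal Q$ is self-adjoint and positive definite. Because $\bar A+\bar A^\top=D$,
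$$\tfrac12(\mathcal L+\mathcal L^*)=\mathcal D\succeq0,\qquad \mathcal Dx:=\tfrac12(Dx+xD).$$
If $\mathcal Lx=0$, then $(x,\mathcal Dx)=0$, so $\mathcal Dx=0$ and $\mathcal L^*x=0$. Hence $\mathcal L$ restricts to an invertible operator $\mathcal L_1$ on $(\ker\mathcal L)^\perp$.

Split $u=u^0+u^1$ along $\ker\mathcal L$ and its orthogonal complement. The first component of (13) reads $\mathcal Q_{00}u^0+\mathcal Q_{01}u^1=f^0$. Eliminating $u^0$ leaves
$$t\,\mathcal L_1\dot u^1+\mathcal Q'u^1=f',\qquad u^1_{t_0}=0.$$
Here $\mathcal Q'\succ0$ is the Schur complement of $\mathcal Q_{00}$, and $\|f'\|\le c\|f\|$.

Put $\mathcal G:=\mathcal L_1^{-1}\mathcal Q'$. Then $(\mathcal Q'x,\mathcal Gx)\ge0$ for all $x$. So $v^{\mathcal G}$ is a contraction for $0<v\le1$ in the norm defined by $\mathcal Q'$. Since
$$u_t^1=\int(s/t)^{\mathcal G}\mathcal L_1^{-1}f'_s\,\frac{ds}s,$$
Minkowski's inequality gives $\mathsf E\|u^1_t\|^2\le ct$, and hence $\mathsf E\|u_t\|^2\le ct$. This proves (5), because $\hat S_t-\bar S=u_t/(t-t_0)$.

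In the nondegenerate case the spectrum of $\bar A$ lies in the open right half-plane, so $\mathcal L$ is invertible. Then $tE_t=\mathcal L^{-1}(f_t-\mathcal Qu_t)$ gives the same bound for $S_t$. ∎

### B.2 Obtaining the bound in (6)

Now $\Upsilon=0$ and $Z=(Y,S)$. Take $\Phi$ of size $d\times r$ with $\Phi\Phi^\top=D$. For $\Theta\in\mathbb R^{r\times d}$, define
$$h_\Theta(S):=\operatorname{Tr}\big(\Phi\Theta(I-S\bar P)\big)-\operatorname{Tr}(\Theta S\Theta^\top).$$
This function is affine in $S$, and $h_\Theta(YY^\top)=a(\Phi\Theta)-|\Theta Y|^2$. For constant $\Theta$, it follows that
$$\int\big[a(\Phi\Theta)-|\Theta Y|^2\big]ds=t\,h_\Theta(S_t)-t_0h_\Theta(S_{t_0}). \tag{14}$$

For $S\succ0$, put $\Theta_*:=\frac12\Phi^\top(S^{-1}-\bar P)$. Completing the square gives
$$h_\Theta(S)=\tfrac14g(S)-\operatorname{Tr}\big((\Theta-\Theta_*)S(\Theta-\Theta_*)^\top\big).$$
Consequently
$$\nu_t(\Theta\mid S):=\pi^{-rd/2}\det(tS)^{r/2}\exp\big(t\,h_\Theta(S)-\tfrac t4g(S)\big)$$
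is a Gaussian probability density in $\Theta$.

Adjoin $\Theta$ to the state as a coordinate that is constant in time. Draw it from $\nu_{t_0}(\cdot\mid S_{t_0})$, independently of $w$. Apply Lemma 5 with the terminal function
$$\mathcal Z_t^{-1}\exp(-\tfrac12\mathcal H_t)\,\nu_t(\Theta\mid S)\,\mathbf 1_{\{S\succ0\}}.$$
The forward exponential
$$\mathcal F:=\exp\Big(-\int(\Theta Y)^\top dw-\tfrac12\int|\Theta Y|^2ds\Big)$$
also has mean at most one. By the Cauchy–Schwarz inequality, $\mathsf E\sqrt{\mathcal E\mathcal F}\le1$.

The stochastic integrals cancel in the product $\mathcal E\mathcal F$. Equations (11) and (14) give
$$\log(\mathcal E\mathcal F)=2\log\frac{\nu_t(\Theta\mid S_t)}{\nu_{t_0}(\Theta\mid S_{t_0})}+\Psi,$$
where
$$4\Psi=2\mathcal H_t+t\,g(S_t)+\int e_s\,ds-2k\log\frac t{t_0}-2r\log\frac{\det(tS_t)}{\det(t_0S_{t_0})}-\Lambda .$$
The variable $\Psi$ is a function of $(Z_{t_0},w)$. Conditionally on $(Z_{t_0},w)$, the ratio of the two densities has mean one. Therefore $\mathsf E\exp(\Psi/2)\le1$.

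By Markov's inequality, $4\Psi\le8\log(1/\delta)$ with probability at least $1-\delta$. Since $2\mathcal H_t\ge\frac t2e_t$ and $2k=d(d+1)$, this proves (6). ∎

### B.3 Obtaining the limits in (7) and (8)

**The remainder.** Use (11) with $\Upsilon=0$, $\Theta=0$ and $p=\mathcal Z_t^{-1}\exp(-\frac12\mathcal H_t)$. This gives
$$\tfrac12\mathcal H_t+\tfrac14\int e_s\,ds\le\log^+\mathcal E+\tfrac k2\log(t/t_0)+c .$$
Hence $\mathsf E\|\mathcal R_t\|\le c(1+\log(t/t_0))$ in (13).

**Gaussian limit.** Work in coordinates with $\bar S=I$. The operator $\mathcal L$ is invertible, so $\mathcal G=\mathcal L^{-1}\mathcal Q$. By (13), the process $\varphi_t:=tE_t-\mathcal L^{-1}\mathcal R_t$ starts at zero and satisfies
$$d\varphi=\mathcal L^{-1}dM-\mathcal G(\varphi+\mathcal L^{-1}\mathcal R)\,\frac{dt}t .$$
Thus
$$tE_t=\int(s/t)^{\mathcal G}\mathcal L^{-1}\,dM_s+\mathcal R'_t,\qquad \mathsf E\|\mathcal R'_t\|=O(\log^2t).$$

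For $x\in\mathbb S^d$, the bracket of $(x,M)$ has density $4Y^\top xDxY$. By Theorem 1, almost surely $t^{-1}\int_{t_0}^{vt}YY^\top ds\to vI$ for every $v\in(0,1]$. The function $v\mapsto v^{\mathcal G}$ is bounded and continuous on $(0,1]$. So the bracket of the stochastic integral, divided by $t$, converges almost surely to
$$\mathcal C:=4\int_0^1v^{\mathcal G}\mathcal L^{-1}\,\mathcal D\,\big(v^{\mathcal G}\mathcal L^{-1}\big)^*dv .$$
The central limit theorem for continuous martingales gives $\sqrt t\,E_t\Rightarrow\zeta$, a centered Gaussian matrix with covariance $\mathcal C$. Consequently,
$$t\,g(S_t)=t\operatorname{Tr}(DE_tS_t^{-1}E_t)\Rightarrow\|\mathcal D^{1/2}\zeta\|^2 .$$

**The bound on the covariance.** Substitute $v=\exp(-s)$ and apply Plancherel's identity. With $\lambda:=\frac12+i\omega$,
$$\mathcal D^{1/2}\mathcal C\mathcal D^{1/2}=\frac4{2\pi}\int_{\mathbb R}T_\omega T_\omega^*\,\frac{d\omega}{|\lambda|^2},\qquad T_\omega:=\mathcal D^{1/2}\big(\mathcal L+\lambda^{-1}\mathcal Q\big)^{-1}\mathcal D^{1/2}. \tag{15}$$
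Suppose $(\mathcal L+\lambda^{-1}\mathcal Q)x=\mathcal D^{1/2}y$. Since $\operatorname{Re}\lambda^{-1}>0$,
$$\|\mathcal D^{1/2}x\|^2\le\operatorname{Re}(x,\mathcal D^{1/2}y)\le\|\mathcal D^{1/2}x\|\,\|y\|.$$
So each $T_\omega$ is a contraction. Because $\int_{\mathbb R}|\lambda|^{-2}d\omega=2\pi$, the eigenvalues of (15) lie in $[0,4]$.

The eigenvalues of $\mathcal D$ are $(d_i+d_j)/2$ for $i\le j$, where the $d_i$ are the eigenvalues of $D$. Exactly $n$ of them are nonzero. This proves (7).

**Sharpness.** Take LQG with $B=(I_r,0)^\top$, $R=I$, $\sigma=0$, $Q=\varepsilon I$ and
$$A=\tfrac12(D-\varepsilon I)+\alpha\,\mathsf J,\qquad \varepsilon,\alpha>0 .$$
Here $\mathsf J$ is skew-symmetric and tridiagonal, with nonzero entries next to the diagonal. The pair $(\mathsf J,B)$ is controllable, and hence so is $(A,B)$. Also $\bar S=I$ and $\bar A=\frac12D+\alpha\mathsf J$.

An eigenvector of $\bar A$ with imaginary eigenvalue would lie in $\ker B^\top$ and be an eigenvector of $\mathsf J$. Controllability excludes this, so the model is nondegenerate.

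As $\alpha\to0$, $T_\omega$ tends to $\mathcal D(\mathcal D+\varepsilon/\lambda)^{-1}$. As $\varepsilon\to0$, this tends to the orthogonal projection onto the range of $\mathcal D$. By dominated convergence in (15), all the $\kappa_i$ tend to $4$.

**Excess cost.** For a stabilizing gain $K$, let $\mathcal X_K$ be the stationary covariance of (1). Completion of squares gives
$$J(K)-J(\bar K)=\tfrac12\operatorname{Tr}\big(R(K-\bar K)\mathcal X_K(K-\bar K)^\top\big).$$
By (3),
$$(A+B\bar K)\bar S+\bar S(A+B\bar K)^\top=-D-\bar SQ\bar S.$$
Since $\Sigma\preceq D$ for input noise, it follows that $\mathcal X_{\bar K}\preceq\bar S$. Now $K(S_t)\to\bar K$ almost surely, and $\sqrt t\,(K(S_t)-\bar K)$ is tight. By (4), the scaled excess cost is therefore at most $\frac12t\,g(S_t)$ plus a term that vanishes in probability. Thus (8) follows from (7). ∎

### B.4 Proof of Proposition 4

The argument is the determinant computation used for Wishart-type processes [19], applied on the side where the boundary is attained.

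In the simulation clock, the ensemble covariance $\Omega$ of [1, Appendix C] satisfies, as long as it is invertible,
$$d\Omega=(D-A\Omega-\Omega A^\top-\Omega Q\Omega)\,ds+dM,\qquad d\langle\operatorname{Tr}(xM)\rangle=\frac4{N-1}\operatorname{Tr}(x\Omega x\Gamma)\,ds$$
for $x\in\mathbb S^d$, with $\Gamma=D+\Sigma$. By Itô's formula, $\psi:=\sqrt{\det\Omega}$ has drift
$$\frac1{2\psi}\operatorname{Tr}\Big(\big(D-\tfrac d{N-1}\Gamma\big)\operatorname{adj}\Omega\Big)-\frac\psi2\big(2\operatorname{Tr}A+\operatorname{Tr}(Q\Omega)\big).$$

Choose a unit vector $v$ with $B^\top v=0$ and $\sigma^\top v\ne0$, and put $\Omega_*:=I-vv^\top$. Then $\operatorname{adj}\Omega_*=vv^\top$, so the first trace is strictly negative at $\Omega_*$. The drift of $\psi$ is therefore at most $-1$ at every positive definite point of a small ball around $\Omega_*$.

Start inside this ball. Let $\tau$ be the first time that $\Omega$ becomes singular or leaves the ball. Optional stopping gives $\mathsf E\tau\le\psi(\Omega_0)$. The coefficients of the equation for $\Omega$ are bounded in the ball, so
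$$\mathsf E\|\Omega_\tau-\Omega_0\|\le c\big(\mathsf E\tau+\sqrt{\mathsf E\tau}\big).$$
Both bounds tend to zero as $\Omega_0\to\Omega_*$. For $\Omega_0$ close enough to $\Omega_*$, it follows that with probability at least $\frac12$, $\tau<T$ and $\Omega_\tau$ is singular.

For $N\ge d+1$, the initial Wishart law has a positive density on the positive definite cone. Such initial values therefore have positive probability. ∎
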